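\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\err}{\mathbf{err}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
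\newcommand{\w}{\mathbf{w}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Error Bounds for Distributed Compressed Sensing\\ with One-Bit Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how accurately $L$ unit vectors in $\R^n$ with a common support of size $s\ge3$ can be uniformly recovered from $m$ Gaussian one-bit measurements each. For every $k\le L$, the optimal worst-case average of the $k$ largest reconstruction errors is of order
\[
\min\Big\{1,\ \frac1m\Big(s\ln\big(e+\tfrac ms\big)+\frac{s\ln(en/s)}{k}+\ln\frac{eL}{k}\Big)\Big\}.
\]
One polynomial-time thresholding algorithm attains this bound for all $k$ at once, and it is optimal in every symmetric norm of the vector of errors. It remains optimal under a known budget of adversarial bit flips. For root mean square error $\eps$, the bound $m\gtrsim\eps^{-4}s(1+\ln(en/s)/L)$ of Maly and Palzer is replaced by the sharp bound $m\gtrsim s\eps^{-1}\ln(1/\eps)+s\ln(en/s)/\max\{\eps\sqrt L,\eps^2L\}$.
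\end{abstract}

\section{Introduction}\label{sec:intro}

A vector $\x\in\R^n$ with at most $s$ non-zero entries can be computed from about $s\ln(en/s)$ random linear measurements. In \emph{one-bit compressed sensing} \cite{BB} only the signs
\[
\y=\sign(\A\x),\qquad \A\in\R^{m\times n},
\]
of the measurements are stored. Exact recovery is then impossible. One normalizes $\|\x\|_2=1$ and asks how fast the worst-case error decays with $m$.

For a single signal the answer is known up to logarithmic factors. Jacques, Laska, Boufounos and Baraniuk \cite{JLBB} showed that the error cannot decay faster than $s/m$, and that for Gaussian $\A$ every sparse unit vector which reproduces the signs nearly attains this rate. They also proposed binary iterative hard thresholding (BIHT). After work of Friedlander, Jeong, Plan and Y{\i}lmaz \cite{FJPY}, Matsumoto and Mazumdar \cite{MM1} proved that normalized BIHT has uniform error $s/m$ up to logarithms. They later showed that flipping a fraction $\beta$ of the bits adds an error of order $\beta\sqrt{\ln(e/\beta)}$ \cite{MM2}. Chen and Yuan \cite{CY} extended the analysis to general quantizers and signal sets, and \cite{CMY} gives lower bounds for approximately sparse signals. All of these upper bounds need $m\gtrsim s\ln(en/s)$.

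In \emph{distributed compressed sensing} \cite{Baron}, $L$ sensors observe signals $\x_1,\dots,\x_L$ with a common support, each through its own matrix. The cost $s\ln(en/s)$ of locating the support can then be shared. Maly and Palzer \cite{MP} proved that this gain survives one-bit quantization. They showed that if $mL\gtrsim\delta^{-2}s(\ln(en/s)+L)$, then with high probability one hard-thresholding step achieves
\begin{equation}\label{eq:MP}
\Big(\frac1L\sum_{l=1}^L\|\x_l-\hat\x_l\|_2^2\Big)^{1/2}\lesssim\sqrt\delta
\end{equation}
for all ensembles of unit vectors. Thus $\mathcal O(s)$ bits per signal suffice for a fixed accuracy once $L\ge\ln(en/s)$. Kafle et al.\ \cite{Kafle} bound the performance of maximum likelihood support recovery in one-bit sensor networks and propose a joint version of BIHT. Shared supports are also studied in multi-task regression \cite{LPTG} and in multi-task learning of large-margin halfspaces \cite{BBTUZ}, where the targets are fixed before the data are drawn.

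To our knowledge, the available uniform guarantees therefore leave a choice. Joint decoding by \eqref{eq:MP} shares the cost of the support, but the error bound decays like $m^{-1/4}$. Separate decoding by \cite{MM1,CY} gives a decay close to $m^{-1}$, but shares nothing. The general theory of \cite{CY} does not combine the two, because it assumes identically distributed isotropic rows, while the joint measurement matrix is block diagonal. In addition, as noted in \cite{MP}, a bound such as \eqref{eq:MP} does not say how the error is divided among the signals.

\subsection{Contribution}

We determine the optimal uniform error in the model of \cite{MP}, together with its division among the signals. Theorem~\ref{thm:upper} gives a polynomial-time decoder and bounds the sum of its $k$ largest errors for every $k$. Theorem~\ref{thm:lower} shows that no decoder does better by more than a constant factor, in any symmetric norm. The bounds match in all of $n,s,m,L$ and in the number of flipped bits, including the logarithms. They show that the benefit of joint decoding depends on the error criterion. For $m\ge s\ln(en/s)$, the cost of the unknown support is divided by $L$ in the mean error, by $\sqrt L$ in the root mean square error, and not at all in the largest error. As a by-product, Proposition~\ref{prop:onestep} improves $\sqrt\delta$ to $\delta$ in \eqref{eq:MP} for the original estimator.

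The main new ingredient is the choice of the support. Keeping the rows of largest Euclidean norm is suited to the Frobenius norm only, since it may discard a row that matters greatly to a few signals. We instead let the sensors that are currently fitted worst vote for the rows they lack. At most $4s$ rounds of voting control the errors of all $2^L$ groups of sensors.

Several other ingredients come from earlier work. The correction step is that of BIHT, and we analyze it through a version of the restricted approximate invertibility condition of \cite{FJPY,MM1}. The covering argument follows the pattern of \cite{OR,MM1,CY}. Restricting the step to a band around the current hyperplane is the localization idea of \cite{ABL,ABHZ}. Approximate projections inside iterative thresholding appear in \cite{HIS}, and the counting argument for the votes is in the spirit of Littlestone's mistake bound \cite{Lit}. The lower bound uses a second moment computation of the kind known for symmetric perceptrons \cite{APZ}.

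\subsection{Outline}

The model and the decoder are described in Section~\ref{sec:setup}. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} lists some open questions.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, and $\ve_j$ for the standard basis vectors. A matrix $\Z$ has columns $\z_l$ and entries $Z_{j,l}$, and $\supp(\Z)$ is the set of its non-zero rows. The vector $\z_T$ agrees with $\z$ on $T$ and vanishes elsewhere. The operator norm is $\|\cdot\|_{\mathrm{op}}$. A Gaussian matrix has independent $\mathcal N(0,1)$ entries. We set $\sign(0)=1$, $\kappa=\sqrt{\pi/2}$ and $\clip(z)=\min\{1,\max\{0,z\}\}$. Unless stated otherwise, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $C,C_0,C_1,\dots$ are absolute constants.

A norm on $\R^L$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. An example is $\|\vv\|_{(k)}$, the sum of the $k$ largest numbers $|v_l|$. We use \emph{Ky Fan's dominance theorem} \cite[Ch.~IV]{Bhatia}: if $\|\vv\|_{(k)}\le\|\vv'\|_{(k)}$ for all $k\in[L]$, then $\|\vv\|\le\|\vv'\|$ for every symmetric norm.

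\section{Problem Setup}\label{sec:setup}

Let $m,L\ge1$ and $1\le s\le n$. The signal set is
\[
\mathcal X_{s,L}=\{\X\in\R^{n\times L}:\ |\supp(\X)|\le s,\ \|\x_l\|_2=1\text{ for all }l\}.
\]
Dividing by $\sqrt L$ gives the normalization used in \cite{MP}. Sensor $l$ has a Gaussian matrix $\A^{(l)}\in\R^{m\times n}$ with rows $\va_i^{(l)}$, and these matrices are independent.

We allow for corrupted bits. Fix integers $m\ge b_1\ge\dots\ge b_L\ge0$. A matrix $\Y\in\{-1,1\}^{m\times L}$ is \emph{admissible} for $\X$ if, for every $I\subset[L]$, the vectors $\y_l$ and $\sign(\A^{(l)}\x_l)$, $l\in I$, differ in at most $b_1+\dots+b_{|I|}$ positions in total. The flips may depend on the matrices and the signals, and the decoder is not told which sensors they affect. The \emph{noiseless} case $b_1=0$ is the model of \cite{MP}. The quality of an estimate $\hat\X$ is described by the vector
\[
\err(\X,\hat\X)=\big(\|\x_l-\hat\x_l\|_2\big)_{l\in[L]}\in\R^L .
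\]
Throughout the paper we put
\begin{equation}\label{eq:phi}
\lambda=\ln\Big(e+\frac ms\Big),\qquad \Lambda=\ln\frac{en}{s},\qquad
\phi(k)=ks\lambda+s\Lambda+k\ln\frac{eL}{k}+\sum_{j\le k}b_j .
\end{equation}
For a confidence parameter $t\ge0$ let $\phi_t=\phi+t$. This function is increasing on $[L]$, and $\phi_t(k)\ge k$.

The decoder alternates between a correction at each sensor and a joint choice of the support. For a unit vector $\vu$ let $J_l(\vu)=\{i:Y_{i,l}\ne\sign\ip{\va_i^{(l)}}{\vu}\}$. The \emph{residual} and the \emph{corrected vector} are
\begin{equation}\label{eq:step}
r_l(\vu)=\frac{|J_l(\vu)|}{m},\qquad
\z_l(\vu)=\vu+\frac{2\kappa}{m}\sum_{\substack{i\in J_l(\vu)\\ |\ip{\va_i^{(l)}}{\vu}|\le Kr_l(\vu)}}Y_{i,l}\,\va_i^{(l)},
\end{equation}
where $K\ge1$ is an absolute constant that is fixed in Section~\ref{sec:upperproof}.

Given $\Z\in\R^{n\times L}$ and a group $I\subset[L]$, define
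\[
f_I(T)=\sum_{l\in I}\|(\z_l)_T\|_2,\qquad T\subset[n].
\]
For $S\subset[n]$, let $\mathrm{Greedy}(I,S)$ be the set obtained from $\emptyset$ by adding, $\min\{s,n-|S|\}$ times, a new element of $[n]\setminus S$ that increases $f_I$ most. Each summand of $f_I$ is the square root of a non-negative additive set function. Hence $f_I$ is monotone and submodular with $f_I(\emptyset)=0$. For such functions the greedy set achieves at least $1-1/e$ times the maximum over sets of the same size \cite{NWF}. In particular,
\begin{equation}\label{eq:greedy}
f_I(T)\le2f_I(\mathrm{Greedy}(I,S))\qquad\text{for all }T\subset[n]\setminus S\text{ with }|T|\le s .
\end{equation}
Let $\mathcal D=\{1,2,4,\dots\}\cap[L]$. The thresholding step is Algorithm~\ref{alg:vote}, and the decoder is Algorithm~\ref{alg:main}. Ties are broken arbitrarily, and $0/0=0$.

\begin{algorithm}[ht]
\caption{$\mathrm{Vote}(\Z)$}\label{alg:vote}
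\begin{algorithmic}[1]
\State $v_j\gets0$ for all $j\in[n]$
\For{$q=1,\dots,4s$}
\State $S\gets\{j:v_j\ge1\}$
\State $\vu_l\gets(\z_l)_S/\|(\z_l)_S\|_2$ for all $l$, with $\vu_l\gets\ve_1$ if $(\z_l)_S=\mathbf 0$
\For{$k\in\mathcal D$}
\State $I_k\gets$ the $k$ sensors with the largest residuals $r_l(\vu_l)$
\State $T_k\gets\mathrm{Greedy}(I_k,S)$
\EndFor
\State choose $k\in\mathcal D$ maximizing $f_{I_k}(T_k)/\phi_t(k)$, and let $\psi_q$ be the maximum
\State $\U_q\gets(\vu_1,\dots,\vu_L)$
\State $\displaystyle v_j\gets v_j+\frac1{f_{I_k}(T_k)}\sum_{l\in I_k}\frac{Z_{j,l}^2}{\|(\z_l)_{T_k}\|_2}$ for all $j\in T_k$
\EndFor
\State \Return the matrix $\U_q$ with the smallest score $\psi_q$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Iterative thresholding by voting}\label{alg:main}
\begin{algorithmic}[1]
\Require $\Y$, the matrices $\A^{(l)}$, the sparsity $s$, and the weights $\phi_t$
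\State $\U\gets(\ve_1,\dots,\ve_1)$
\For{$\lceil\log_2(2m)\rceil$ iterations}
\State $\U\gets\mathrm{Vote}\big(\z_1(\vu_1),\dots,\z_L(\vu_L)\big)$
\EndFor
\State \Return $\hat\X=\U$
\end{algorithmic}
\end{algorithm}

A round with $\psi_q>0$ distributes exactly one unit of votes, and a round with $\psi_q=0$ distributes none. Hence $|S|\le4s-1$ in every round, and each $\U_q$ has unit columns and at most $4s$ non-zero rows. A round needs $\mathcal O(Lms)$ operations for the residuals, $\mathcal O(L\ln L)$ for sorting them, and $\mathcal O(\sum_{k\in\mathcal D}kns)=\mathcal O(Lns)$ for the greedy sets. Algorithm~\ref{alg:main} therefore uses
\[
\mathcal O\big(L\,(mn+s^2(m+n)+s\ln L)\ln(2m)\big)
\]
arithmetic operations, comparisons and square roots.

\section{Main Results}\label{sec:main}

When $m\ll s\Lambda$, no single sensor behaves well on all supports. We therefore measure the quality of each sensor on each support by one number, and later show that these numbers cannot be large for many sensors on the same support.

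Let $\G\in\R^{m\times d}$ have rows $\va_i$, and let $\G_J$ consist of the rows indexed by $J\subset[m]$. For unit vectors $\x,\vu\in\R^d$ and $\tau\ge0$ put
\begin{align*}
D(\x,\vu)&=\{i:\sign\ip{\va_i}{\x}\ne\sign\ip{\va_i}{\vu}\},&
B(\vu,\tau)&=\{i:|\ip{\va_i}{\vu}|\le\tau\},\\
\h(\x,\vu)&=\frac\kappa m\G^T\big(\sign(\G\x)-\sign(\G\vu)\big),&
M(J)&=\frac{|J|+\|\G_J\|_{\mathrm{op}}^2}{m}.
\end{align*}

\begin{definition}[Regularity]
Given $C_0\ge1$, the matrix $\G$ is \emph{$\gamma$-regular} if, for all unit vectors $\x,\vu$ and all $\tau\ge0$, with $\eps=\|\x-\vu\|_2$,
\begin{gather}
|D(\x,\vu)|/m\ge\eps/8-\gamma,\tag{R1}\\
M(D(\x,\vu))\le C_0\eps+\gamma,\qquad M(B(\vu,\tau))\le C_0\tau+\gamma,\tag{R2}\\
\|\h(\x,\vu)-(\x-\vu)\|_2\le\sqrt{\eps\gamma}+\gamma.\tag{R3}
\end{gather}
We write $\gamma(\G)$ for the smallest such $\gamma\ge0$.
\end{definition}

\begin{lemma}[Regularity of Gaussian matrices]\label{lem:regular}
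There are absolute constants $C_0,C_1$ such that a Gaussian matrix $\G\in\R^{m\times d}$ satisfies, for all $m,d\ge1$ and $t\ge0$,
\[
\Prob\Big[\gamma(\G)>C_1\frac{d\ln(e+m/d)+t}{m}\Big]\le e^{-t}.
\]
\end{lemma}

We keep this value of $C_0$ from now on. The lemma assumes no relation between $m$, $d$ and $t$, which is what allows us to add up the contributions of independent sensors. Our main result is the following uniform guarantee.

\begin{theorem}\label{thm:upper}
There are absolute constants $K$ and $C$ such that, for every $t\ge0$, the following holds with probability at least $1-\exp(-s(\lambda+\Lambda)-t)$. For all $\X\in\mathcal X_{s,L}$ and all $\Y$ admissible for $\X$, the output $\hat\X$ of Algorithm~\ref{alg:main} has unit columns and at most $4s$ non-zero rows, and
\begin{equation}\label{eq:upper}
\|\err(\X,\hat\X)\|_{(k)}\le\frac Cm\Big(ks\lambda+s\Lambda+k\ln\frac{eL}k+\sum_{j\le k}b_j+t\Big)\qquad\text{for all }k\in[L].
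\end{equation}
\end{theorem}

To express the optimality of \eqref{eq:upper}, let $\mu=s\Lambda/m$ and define the \emph{error profile} $\w\in\R^L$ by
\begin{equation}\label{eq:w}
w_k=\clip\Big(\frac{s\lambda}m\Big)+\clip(\mu-k+1)+\clip\Big(\frac{\ln(eL/k)}m\Big)+\frac{b_k}m .
\end{equation}
Each summand is non-increasing in $k$. Let $\phi^{(1)},\dots,\phi^{(4)}$ be the four summands of $\phi$ in \eqref{eq:phi}. The first $k$ values of the $i$-th summand in \eqref{eq:w} add up to $\min\{k,\phi^{(i)}(k)/m\}$. This is exact for $i\ne3$, and it holds up to a factor $2$ for $i=3$ because $\sum_{j\le k}\ln(eL/j)\le k\ln(e^2L/k)$. Consequently
\begin{equation}\label{eq:wsum}
\|\w\|_{(k)}\asymp\sum_{i=1}^4\min\Big\{k,\frac{\phi^{(i)}(k)}m\Big\}\asymp\min\Big\{k,\frac{\phi(k)}m\Big\}.
\end{equation}
Every error of Algorithm~\ref{alg:main} is at most $2$. By \eqref{eq:wsum} and Ky Fan's theorem, \eqref{eq:upper} with $t=0$ therefore gives
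\begin{equation}\label{eq:allnorms}
\|\err(\X,\hat\X)\|\lesssim\|\w\|\qquad\text{for every symmetric norm.}
\end{equation}

\begin{theorem}\label{thm:lower}
For every $\eta\in(0,1)$ there is $c_\eta>0$ such that the following holds with probability at least $1-\eta$ whenever $3\le s\le n$. For every decoder $\Delta:\{-1,1\}^{m\times L}\to\R^{n\times L}$, which may depend on the matrices, and for every symmetric norm, there are $\X\in\mathcal X_{s,L}$ and an admissible $\Y$ with
\[
\|\err(\X,\Delta(\Y))\|\ge c_\eta\|\w\| .
\]
\end{theorem}

\begin{corollary}\label{cor:lp}
Let $s\ge3$ and consider noiseless measurements. For $1\le p\le\infty$ let $\mathcal E_p$ be the infimum, over all decoders, of $\sup_{\X\in\mathcal X_{s,L}}L^{-1/p}\|\err(\X,\hat\X)\|_p$. With probability at least $0.99$,
\[
\mathcal E_p\asymp\min\Big\{1,\ \frac{s\lambda}m+\min\Big\{\frac{s\Lambda}{mL^{1/p}},\Big(\frac{s\Lambda}{mL}\Big)^{1/p}\Big\}\Big\}\quad(p<\infty),\qquad
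\mathcal E_\infty\asymp\min\Big\{1,\frac{s\lambda+s\Lambda+\ln L}m\Big\},
\]
with constants depending only on $p$. Algorithm~\ref{alg:main} with $t=0$ attains all of these rates.
\end{corollary}

\begin{remark}
$(i)$ The case $p=2$ is the criterion in \eqref{eq:MP}. For $\eps$ below an absolute constant, the number of measurements per signal that is necessary and sufficient for $\mathcal E_2\le\eps$ is of order
\[
\frac s\eps\ln\frac1\eps+\frac{s\Lambda}{\max\{\eps\sqrt L,\ \eps^2L\}} .
\]
In comparison, \eqref{eq:MP} requires $\eps^{-4}(s+s\Lambda/L)$, and the guarantees for separate decoding require at least $s\Lambda/\eps$. For the mean error $\mathcal E_1$ the sharp order is $s\eps^{-1}(\ln(1/\eps)+\Lambda/L)$.

$(ii)$ Taking $n=s$ shows that $\clip(s\lambda/m)$ is the optimal rate for finite $p$ when the support is known. For $m\ge s\Lambda$, this rate is reached with unknown support exactly when $L\gtrsim(\Lambda/\lambda)^p$. The root mean square error thus needs the square of the number of sensors that the mean error needs.

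$(iii)$ Suppose that there are no flips, $t=0$ and $\ln L\le s$. By \eqref{eq:upper} the $k$-th largest error is $\mathcal O(s(\lambda+\Lambda/k)/m)$. Hence all but at most $\Lambda$ of the signals are recovered at the rate $s\lambda/m$ of a known support.

$(iv)$ The budgets $b_j$ enter the algorithm only through the weights $\phi_t$, which compare groups of different sizes. If $\mathcal D$ is replaced by a single value $k$, the weights have no effect, and the proof still gives \eqref{eq:upper} for this $k$. For instance, the optimal mean error is attained without knowing the number of flips.
\end{remark}

Part of the gap between \eqref{eq:MP} and Corollary~\ref{cor:lp} is due to the analysis and part is due to the estimator. Let $\mathbb H_s$ keep the $s$ rows of largest Euclidean norm. In our normalization the estimator of \cite{MP} is $\tilde\X=\mathbb H_s(\tilde\Z)$, where $\tilde\z_l=\frac\kappa m(\A^{(l)})^T\y_l$.

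\begin{proposition}\label{prop:onestep}
Consider noiseless measurements and let $mL\ge\delta^{-2}s(\Lambda+L)$. With probability at least $1-\exp(-\delta^2mL)$, all $\X\in\mathcal X_{s,L}$ satisfy $\|\X-\tilde\X\|_F/\sqrt L\lesssim\delta$.
\end{proposition}

For a single signal, a uniform bound of this order was obtained for iterative hard thresholding by Abdalla, Balan and Chen \cite{ABC}, who also use the VC dimension. One thresholding step cannot decay faster than $m^{-1/2}$. Indeed, if all signals equal $\ve_1$, then rows $2,\dots,n$ of $\tilde\Z$ have $\mathcal N(0,\kappa^2/m)$ entries. The $s-1$ largest of these rows are kept, so $\E\|\X-\tilde\X\|_F^2/L\ge\kappa^2(s-1)/m$.

\section{Proofs}\label{sec:proofs}

Section~\ref{sec:regproof} treats one sensor on one support, and Section~\ref{sec:sum} passes to groups of sensors. The analysis of the decoder in Section~\ref{sec:upperproof} is then deterministic. The lower bound is proved in Section~\ref{sec:lowerproof}, and the two remaining statements in Section~\ref{sec:rest}.

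\subsection{Proof of Lemma \ref{lem:regular}}\label{sec:regproof}

We use three standard facts \cite{BLM,Ver}.
\begin{itemize}
\item A Gaussian $j\times d$ matrix has operator norm at most $\sqrt j+\sqrt d+\sqrt{2z}$ with probability at least $1-e^{-z}$.
\item The unit sphere of $\R^d$ has a $\varrho$-net with at most $(1+2/\varrho)^d$ points.
\item (Bernstein's inequality, \cite[Thm.~2.10]{BLM}.) Let $\zeta_1,\dots,\zeta_m$ be independent copies of $\zeta$, where $\E|\zeta|^q\le p\,C^qq!$ for all integers $q\ge1$. Then $|\frac1m\sum_i\zeta_i-\E\zeta|\lesssim\sqrt{pz/m}+z/m$ with probability at least $1-2e^{-z}$.
\end{itemize}
The set function $M$ is monotone and subadditive. For $J\subset J'$ and coefficients $|c_i|\le1$ we have
\begin{equation}\label{eq:CS}
\Big\|\frac1m\sum_{i\in J}c_i\va_i\Big\|_2\le\sqrt{\frac{|J|}m\,M(J')}\le M(J').
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:regular}]
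Put $\gamma_0=(d\ln(e+m/d)+t)/m$.

\emph{Step 1: submatrices.} Apply the norm bound to each $\G_J$ with $z=|J|\ln(4em/|J|)+t$. By a union bound, with probability at least $1-e^{-t}/3$,
\begin{equation}\label{eq:sub}
mM(J)\le C_2\big(|J|\ln(em/|J|)+d+t\big)\qquad\text{for all }\emptyset\ne J\subset[m],
\end{equation}
where $C_2\ge1$. If $\gamma_0\ge1$, then $M([m])\lesssim\gamma_0$. In this case (R1)--(R3) hold with $\gamma\lesssim\gamma_0$ by \eqref{eq:CS} and $\eps\le2$. So assume $\gamma_0<1$. Then $d,t<m$, and \eqref{eq:sub} gives
\begin{equation}\label{eq:sub2}
M([m])\le3C_2,\qquad M(J)\lesssim\gamma_0\quad\text{whenever }|J|\le d .
\end{equation}

\emph{Step 2: a net.} Fix unit vectors $\x,\vu,\vv$ and $\tau>0$, and let $\va$ be a standard Gaussian vector. Consider the events
\[
\Omega_1=\{\sign\ip{\va}{\x}\ne\sign\ip{\va}{\vu}\},\qquad\Omega_2=\{|\ip{\va}{\vu}|\le\tau\}.
\]
The probability of $\Omega_1$ is the angle between $\x$ and $\vu$ divided by $\pi$, so it lies in $[\eps/\pi,\eps/2]$. The probability of $\Omega_2$ is at most $\tau$. For either event $\Omega$ and all $q\ge1$,
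\begin{equation}\label{eq:mom}
\E\big[1_\Omega|\ip{\va}{\vv}|^q\big]\le\Prob[\Omega]\,(C\sqrt q)^q .
\end{equation}
To see this for $\Omega_1$, let $\va'$ be the projection of $\va$ onto the span of $\x$ and $\vu$. The event depends only on the direction of $\va'$, so it is independent of the upper bound $\|\va'\|_2+|\ip{\va-\va'}{\vv}|$ for $|\ip{\va}{\vv}|$. Conditioning on $\Omega_2$ decreases the moments of $|\ip{\va}{\vu}|$ and does not affect the component of $\va$ orthogonal to $\vu$. This proves \eqref{eq:mom}.

By \eqref{eq:mom}, Bernstein's inequality applies with $p=\Prob[\Omega]$ to $1_\Omega$ and to $1_\Omega\ip{\va}{\vv}^2$. It applies with $p=\Prob[\Omega_1]$ to $\kappa(\sign\ip{\va}{\x}-\sign\ip{\va}{\vu})\ip{\va}{\vv}$, whose mean is $\ip{\x-\vu}{\vv}$.

Let $\sigma=d/m\le\gamma_0$, and let $\mathcal V$ be a net of the unit sphere as above, with radius $\varrho=\sigma^2/\sqrt{3C_2}$. We take a union bound over $\x,\vu\in\mathcal V$, over $\vv$ in a $\frac14$-net, and over the multiples $\tau$ of $\sigma$ in $(0,3]$. The logarithm of the number of choices is $\mathcal O(d\ln(e+m/d))$, so $z=Cm\gamma_0$ is enough. A $\frac14$-net determines Euclidean norms and squared operator norms up to a factor $2$. Hence, with probability at least $1-e^{-t}/2$, all these $\x,\vu,\tau$ satisfy
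\begin{equation}\label{eq:net}
\begin{gathered}
|D(\x,\vu)|/m\ge\eps/8-C\gamma_0,\qquad M(D(\x,\vu))\lesssim\eps+\gamma_0,\qquad M(B(\vu,\tau))\lesssim\tau+\gamma_0,\\
\|\h(\x,\vu)-(\x-\vu)\|_2\lesssim\sqrt{\eps\gamma_0}+\gamma_0 .
\end{gathered}
\end{equation}

\emph{Step 3: arbitrary vectors.} For a unit vector $\x$, let $\x'\in\mathcal V$ be a nearest net point and let $F_\x=\{i:|\ip{\va_i}{\x-\x'}|>\sigma\}$. By \eqref{eq:sub2},
\[
|F_\x|\le\|\G\|_{\mathrm{op}}^2\,\varrho^2/\sigma^2\le m\sigma^2\le d,
\]
and hence $M(F_\x)\lesssim\gamma_0$. Since $D(\x,\x')\subset B(\x',\sigma)\cup F_\x$, we get $M(D(\x,\x'))\lesssim\gamma_0$. By \eqref{eq:CS} also $\|\h(\x,\x')\|_2\lesssim\gamma_0$.

Now let $\x,\vu$ be arbitrary unit vectors. The sets $D(\x,\vu)$ and $D(\x',\vu')$ differ only inside $D(\x,\x')\cup D(\vu,\vu')$. Moreover,
\[
\h(\x,\vu)=\h(\x',\vu')+\h(\x,\x')-\h(\vu,\vu'),\qquad\|(\x-\vu)-(\x'-\vu')\|_2\le2\gamma_0 .
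\]
So the bounds on $D$ and $\h$ in \eqref{eq:net} extend to $\x,\vu$ with larger constants in front of $\gamma_0$.

For $\tau\le1$ we have $B(\vu,\tau)\subset B(\vu',\tau')\cup F_\vu$, where $\tau'$ is a multiple of $\sigma$ in $[\tau+\sigma,\tau+2\sigma]$. Thus $M(B(\vu,\tau))\lesssim\tau+\gamma_0$. For $\tau>1$ the same bound follows from $M([m])\le3C_2$. This proves (R1)--(R3) with $\gamma=C_1\gamma_0$ for suitable $C_0$ and $C_1$.
\end{proof}

\subsection{Groups of sensors}\label{sec:sum}

The next lemma explains why a group of sensors pays only once for the support.

\begin{lemma}\label{lem:sum}
Let $W_{l,T}$ be random variables indexed by $l\in[L]$ and by the subsets $T\subset[n]$ of size $d$. Assume that they are independent in $l$ for each $T$, and that $\Prob[W_{l,T}>a+z]\le e^{-z}$ for all $z\ge0$. Then, with probability at least $1-e^{-t}$, all $T$ and all $I\subset[L]$ with $|I|=k\ge1$ satisfy
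\[
\sum_{l\in I}W_{l,T}\le ka+2\Big(d\ln\frac{en}d+k\ln\frac{4eL}k+t\Big).
\]
\end{lemma}

\begin{proof}
The tail bound gives $\E\exp((W_{l,T}-a)/2)\le2$. For fixed $T$ and $I$, Markov's inequality yields $\Prob[\sum_{l\in I}W_{l,T}>ka+2z]\le2^ke^{-z}$. Let $z$ be the expression in parentheses. There are at most $(en/d)^d(eL/k)^k$ pairs $(T,I)$ with $|I|=k$, so the total failure probability is at most $\sum_{k\ge1}2^{-k}e^{-t}=e^{-t}$.
\end{proof}

Let $d=\min\{10s,n\}$. For $|T|=d$, let $\G^{l,T}$ consist of the columns of $\A^{(l)}$ indexed by $T$. By Lemma~\ref{lem:regular} we may apply Lemma~\ref{lem:sum} to $W_{l,T}=m\gamma(\G^{l,T})/C_1$, with $a=d\ln(e+m/d)\le10s\lambda$ and with $t+s(\lambda+\Lambda)$ in place of $t$. Note that $d\ln(en/d)\le10s\Lambda$.

Given $\X$ and an admissible $\Y$, let $\beta_l$ be the fraction of flipped bits at sensor $l$, and put $\nu_{l,T}=\gamma(\G^{l,T})+\beta_l$. We have found an event of probability at least $1-\exp(-s(\lambda+\Lambda)-t)$, which does not depend on $\X$ or $\Y$, on which
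\begin{equation}\label{eq:event}
\sum_{l\in I}\nu_{l,T}\lesssim\frac{\phi_t(|I|)}m\qquad\text{for all }\emptyset\ne I\subset[L]\text{ and }|T|=d .
\end{equation}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:upperproof}

Fix $\X\in\mathcal X_{s,L}$ and an admissible $\Y$, write $S^*=\supp(\X)$, and assume \eqref{eq:event}. Until $K$ is chosen, no implied constant depends on it. We begin with the correction step.

\begin{lemma}\label{lem:local}
Let $|T|=d$, and let $\x_l$ and the unit vector $\vu$ be supported in $T$. Put $\eps=\|\x_l-\vu\|_2$ and $\nu=\nu_{l,T}$. Then
\begin{gather}
\eps/8-\nu\le r_l(\vu)\le C_0\eps+\nu,\label{eq:res}\\
\|(\z_l(\vu)-\x_l)_T\|_2\lesssim\eps/K+K^2\nu.\label{eq:contr}
\end{gather}
\end{lemma}

\begin{proof}
We restrict all vectors to $T$, drop the index $l$, and write $\gamma=\gamma(\G^{l,T})$. Let $r=r_l(\vu)$, $D=D(\x,\vu)$ and $B=B(\vu,Kr)$, and let $F$ be the set of flipped positions. Since $\big|r-|D|/m\big|\le\beta$, the bounds \eqref{eq:res} follow from (R1) and (R2).

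By \eqref{eq:step}, $\z(\vu)=\vu+\frac\kappa m\sum_{i\in B}(y_i-\sign\ip{\va_i}{\vu})\va_i$. Therefore
\begin{align*}
\z(\vu)-\x=\big[\h(\x,\vu)-(\x-\vu)\big]&+\frac\kappa m\sum_{i\in F\cap B}\big(y_i-\sign\ip{\va_i}{\x}\big)\va_i\\
&-\frac\kappa m\sum_{i\in D\setminus B}\big(\sign\ip{\va_i}{\x}-\sign\ip{\va_i}{\vu}\big)\va_i .
\end{align*}
By (R3) the first term has norm at most $\eps/K+2K\gamma$.

For the second term, (R2) and \eqref{eq:res} give $M(B)\lesssim K(\eps+\nu)$. By \eqref{eq:CS} its norm is at most a constant times
\[
\sqrt{\beta K(\eps+\nu)}\le(\eps+\nu)/K+K^2\beta .
\]

If $\eps\le16\nu$, the third term has norm at most $2\kappa M(D)\lesssim\nu$. If $\eps>16\nu$, then $r\ge\eps/16$, and each $i\in D\setminus B$ satisfies $|\ip{\va_i}{\x-\vu}|\ge|\ip{\va_i}{\vu}|>K\eps/16$. Summing the squares gives $|D\setminus B|/m\le(16/K)^2M(D)$. By \eqref{eq:CS} and (R2) the third term then has norm at most $32\kappa M(D)/K\lesssim\eps/K$.
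\end{proof}

We measure the error of a matrix $\U$ by
\[
R(\U)=\max_{k\in\mathcal D}\frac{\|\err(\X,\U)\|_{(k)}}{\phi_t(k)} .
\]
The next lemma shows that voting acts as an approximate projection for this measure.

\begin{lemma}\label{lem:vote}
Let $\Z\in\R^{n\times L}$ and $\alpha\ge0$. Suppose that
\begin{equation}\label{eq:noise}
\sum_{l\in I}\|(\z_l-\x_l)_T\|_2\le\alpha\,\phi_t(|I|)\qquad\text{whenever }|I|\in\mathcal D\text{ and }|T|\le5s .
\end{equation}
Then $R(\mathrm{Vote}(\Z))\lesssim\alpha+1/m$.
\end{lemma}

\begin{proof}
\emph{Step 1: some round has $\psi_q\le2\alpha$.} Suppose not. Then each round distributes one unit of votes. Consider a round, and let $k$ be the value chosen in it. The signals vanish outside $S^*$. By \eqref{eq:noise}, the amount given to rows outside $S^*$ is therefore
\[
\frac1{f_{I_k}(T_k)}\sum_{l\in I_k}\frac{\|(\z_l)_{T_k\setminus S^*}\|_2^2}{\|(\z_l)_{T_k}\|_2}
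\le\frac1{f_{I_k}(T_k)}\sum_{l\in I_k}\|(\z_l-\x_l)_{T_k\setminus S^*}\|_2\le\frac\alpha{\psi_q}<\frac12 .
\]
After $4s$ rounds we thus have $\sum_{j\in S^*}v_j>2s$. On the other hand, row $j$ receives votes only while $v_j<1$, and at most one unit at a time. So $v_j<2$ for all $j$, which contradicts $|S^*|\le s$.

\emph{Step 2: the sensors with the largest residuals.} From now on $S$, $\vu_l$, $I_k$ and $T_k$ refer to the round that is returned. Put $\eps_l=\|\x_l-\vu_l\|_2$ and let $k\in\mathcal D$ be arbitrary. By Step 1 and \eqref{eq:greedy},
\[
f_{I_k}(S^*\setminus S)\le2f_{I_k}(T_k)\le4\alpha\phi_t(k).
\]
We have $|S\cup S^*|\le5s$ and
\[
(\z_l)_S-\x_l=(\z_l-\x_l)_{S\cup S^*}-(\z_l)_{S^*\setminus S}.
\]
Hence $\sum_{l\in I_k}\|(\z_l)_S-\x_l\|_2\le5\alpha\phi_t(k)$. Since $\vu_l$ is a unit vector nearest to $(\z_l)_S$, we have $\eps_l\le2\|(\z_l)_S-\x_l\|_2$. It follows that
\begin{equation}\label{eq:worst}
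\sum_{l\in I_k}\eps_l\le10\alpha\phi_t(k).
\end{equation}

\emph{Step 3: all other groups.} Choose $T\supset S\cup S^*\cup\{1\}$ with $|T|=d$. All $\x_l$ and $\vu_l$ are supported in $T$. Let $I$ be any set of $k$ sensors. Its residuals add up to no more than those of $I_k$. Using both inequalities in \eqref{eq:res}, we get
\[
\frac18\sum_{l\in I}\eps_l\le\sum_{l\in I_k}r_l(\vu_l)+\sum_{l\in I}\nu_{l,T}
\le C_0\sum_{l\in I_k}\eps_l+\sum_{l\in I_k}\nu_{l,T}+\sum_{l\in I}\nu_{l,T}.
\]
By \eqref{eq:worst} and \eqref{eq:event}, the right-hand side is at most a constant times $(\alpha+1/m)\phi_t(k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\U$ be an iterate of Algorithm~\ref{alg:main} and $\U^+$ the next one. Recall that $\U$ has unit columns and $|\supp(\U)|\le4s$. Given $T$ with $|T|\le5s$, choose $T'\supset T\cup\supp(\U)\cup S^*$ with $|T'|=d$. Apply \eqref{eq:contr} on $T'$, sum over $l\in I$, and use \eqref{eq:event}. This shows that the vectors $\z_l(\vu_l)$ satisfy \eqref{eq:noise} with $\alpha\lesssim R(\U)/K+K^2/m$. By Lemma~\ref{lem:vote},
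\[
R(\U^+)\le C_3\big(R(\U)/K+K^2/m\big),
\]
where $C_3\ge1$ does not depend on $K$. Choose $K=2C_3$. The initial matrix has $R\le2$ because $\phi_t(k)\ge k$. After $\lceil\log_2(2m)\rceil$ iterations we therefore have $R(\hat\X)\le(1+2C_3K^2)/m$. This is \eqref{eq:upper} for $k\in\mathcal D$.

For general $k$, take $k'\in\mathcal D$ with $k/2<k'\le k$, and use $\|\cdot\|_{(k)}\le2\|\cdot\|_{(k')}$ and $\phi_t(k')\le\phi_t(k)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lowerproof}

We first find distant sparse vectors that one Gaussian matrix cannot distinguish.

\begin{lemma}\label{lem:cells}
For every $\eta\in(0,1)$ there is $c=c(\eta)>0$ with the following property. Let $3\le s\le n$ and let $\G\in\R^{\tilde m\times n}$ be Gaussian. For each of the two conditions below, with probability at least $1-\eta$ there are unit vectors $\x^+,\x^-$ with $\sign(\G\x^+)=\sign(\G\x^-)$ that satisfy it.
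\begin{enumerate}
\item[(a)] Both are supported in $[s]$, and $\|\x^+-\x^-\|_2\ge c\min\{1,s\ln(e+\tilde m/s)/\tilde m\}$.
\item[(b)] Both are supported in the same set of size $s$, and $\|\x^+-\x^-\|_2\ge c\min\{1,s\Lambda/\tilde m\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho$ be the claimed lower bound on the distance, with $c\le1/2$. Let $\va_i$ be the rows of $\G$ and $g_i$ their first entries. Call a unit vector $\x\perp\ve_1$ \emph{good} if $|\ip{\va_i}{\x}|>\rho|g_i|$ for all $i$. If $\x$ is good, the vectors $\x^\pm=(\x\pm\rho\ve_1)/\sqrt{1+\rho^2}$ have the same signs under $\G$, and their distance is at least $\rho$.

Let $\Pi$ be a probability measure on unit vectors orthogonal to $\ve_1$, to be chosen below. Let $Q$ be the $\Pi$-measure of the set of good vectors. We show that $Q>0$ with probability at least $1-\eta$.

\emph{The second moment.} Condition on $g=(g_i)$, and let $\xi\sim\mathcal N(0,1)$. A fixed $\x$ violates the $i$-th constraint with probability $q_i=\Prob[|\xi|\le\rho|g_i|]\le\rho|g_i|$. For two vectors $\x,\x'$ put
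\[
\chi=\ip{\x}{\x'},\qquad\sigma=\sqrt{1-\chi^2},\qquad\omega=1/\sigma-1\in[0,\infty].
\]
Given $\ip{\va_i}{\x}$, the variable $\ip{\va_i}{\x'}$ is Gaussian with variance $\sigma^2$. Among intervals of a given length, the centered one has the largest Gaussian measure. Also, $b\mapsto\Prob[|\xi|\le b]$ is concave and vanishes at $0$. So the probability $q_i'$ that both vectors violate the $i$-th constraint is at most $q_i\min\{1,q_i/\sigma\}$, and
\[
q_i'-q_i^2\le\min\{q_i,q_i^2\omega\}\le(1+g_i^2)\,\rho\min\{1,\rho\omega\}.
\]
With $\x,\x'$ drawn independently from $\Pi$, this gives
\[
\frac{\E[Q^2\mid g]}{\E[Q\mid g]^2}=\E_{\x,\x'}\prod_i\Big(1+\frac{q_i'-q_i^2}{(1-q_i)^2}\Big)\le\E_{\x,\x'}\exp\big(H\rho\min\{1,\rho\omega\}\big),\qquad H=\sum_i\frac{1+g_i^2}{(1-q_i)^2}.
\]
Since $\Prob[|\xi|>b]\gtrsim e^{-3b^2/4}$ and $\rho\le1/2$, we have $(1-q_i)^{-2}\lesssim e^{3g_i^2/8}$. Thus $\E H\lesssim\tilde m$, and $H\le C_4\tilde m/\eta$ with probability at least $1-\eta/2$. By the Cauchy--Schwarz inequality, $\Prob[Q>0\mid g]\ge\E[Q\mid g]^2/\E[Q^2\mid g]$. It is therefore enough to prove
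\begin{equation}\label{eq:second}
\E_{\x,\x'}\exp\big(C_4\eta^{-1}\,\tilde m\rho\min\{1,\rho\omega\}\big)\le1+\eta/2 .
\end{equation}
In each case we find a function $V\ge0$ of $(\x,\x')$ such that
\begin{equation}\label{eq:V}
\tilde m\rho\min\{1,\rho\omega\}\le C_5\,c\,V\qquad\text{and}\qquad\E e^V\le C_6 .
\end{equation}
If $C_4C_5c/\eta\le1$, Jensen's inequality then bounds the left-hand side of \eqref{eq:second} by $C_6^{C_4C_5c/\eta}$. This proves \eqref{eq:second} for small $c=c(\eta)$. Put $s'=s-1\ge2$.

\emph{Case (a).} Let $\Pi$ be uniform on the unit sphere of the coordinates $2,\dots,s$, and write $\tilde\lambda=\ln(e+\tilde m/s)$. Concavity of the logarithm gives
\[
\min\{1,\rho\omega\}\le\frac{\ln(1+\omega)}{\ln(1+1/\rho)}=\frac{\ln(1/\sigma)}{\ln(1+1/\rho)} .
\]
Moreover $\tilde m\rho\le cs\tilde\lambda$ and $\ln(1+1/\rho)\ge\ln(1+\max\{1,\tilde m/(s\tilde\lambda)\})\gtrsim\tilde\lambda$. So the first part of \eqref{eq:V} holds for $V=\frac{s'}4\ln(1/\sigma)$. The variable $\sigma^2$ has the beta distribution with parameters $(s'-1)/2$ and $1/2$. In terms of the beta function,
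\[
\E e^V=\frac{\mathrm B\big((3s'-4)/8,\,1/2\big)}{\mathrm B\big((s'-1)/2,\,1/2\big)}\lesssim1,
\]
because $(3s'-4)/8\ge s'/8\ge1/4$ and $\mathrm B(a,1/2)\asymp a^{-1/2}$ for $a\ge1/4$.

\emph{Case (b).} Take $s'$ disjoint blocks of size $N=\lfloor(n-1)/s'\rfloor\ge1$ in $\{2,\dots,n\}$. To draw from $\Pi$, choose in each block, independently and uniformly, one coordinate and a value $\pm1/\sqrt{s'}$ for it. Then $\chi=\frac1{s'}\sum_{j\le s'}\zeta_j$, where the $\zeta_j\in\{-1,0,1\}$ are independent and symmetric with $\Prob[\zeta_j\ne0]=1/N$.

We have $\E\exp(\zeta_j^2\ln(1+N))=2$, so the squared subgaussian norm of $\zeta_j$ is $1/\ln(1+N)$. The squared subgaussian norm of a sum of independent centered variables is at most a constant times the sum of their squared norms \cite[Prop.~2.6.1]{Ver}. Since $1+N\ge\max\{2,n/s\}$, we have $s'\ln(1+N)\gtrsim s\Lambda$. Hence $V=c_0s\Lambda\chi^2$ satisfies $\E e^V\le2$ for an absolute constant $c_0>0$.

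Finally, $\omega\le\chi^2$ when $\chi^2\le1/2$, so $\min\{1,\rho\omega\}\le2\chi^2$ in all cases. As $\tilde m\rho\le cs\Lambda$, the first part of \eqref{eq:V} holds as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In this proof implied constants may depend on $\eta$. Call $\X,\X'\in\mathcal X_{s,L}$ \emph{confusable} if some $\Y$ is admissible for both. For $i=1,\dots,4$ we construct a confusable pair whose distance vector $\vv^{(i)}=\err(\X,\X')$ accounts for the summand $\phi^{(i)}$ of $\phi$. Write $\x(\theta)=\cos\theta\,\ve_1+\sin\theta\,\ve_2$.

\emph{Pair 1: a known support.} Apply Lemma~\ref{lem:cells}(a) to each sensor with failure probability $\eta/6$. By Markov's inequality, with probability at least $1-\eta/3$ it succeeds for at least $L/2$ sensors. Use the vectors it provides at these sensors, and put $\x_l=\x_l'=\ve_1$ at the others. Both ensembles are supported in $[s]$, and
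\[
\|\vv^{(1)}\|_{(k)}\gtrsim\min\{k,ks\lambda/m\}\qquad\text{for all }k .
\]

\emph{Pair 2: a support that is bad for a few sensors.} Let $k_0=\min\{L,\lceil\mu\rceil\}$. Stack $\A^{(1)},\dots,\A^{(k_0)}$ into one matrix with $\tilde m=k_0m$ rows, and apply Lemma~\ref{lem:cells}(b) with failure probability $\eta/3$. Let all columns of $\X$ equal $\x^+$. Obtain $\X'$ by replacing the first $k_0$ columns by $\x^-$. Then, for all $k\in[L]$,
\[
\|\vv^{(2)}\|_{(k)}\gtrsim\min\{k,k_0\}\min\{1,\mu/k_0\}\ge\tfrac12\min\{k,\mu\}.
\]
For the last step, note that $k_0=1$ if $\mu\le1$, and that $\min\{L,\mu\}\le k_0\le2\mu$ otherwise.

\emph{Pair 3: unlucky sensors.} Let $\theta_l$ be the smallest $\theta\ge0$ for which $\x(\theta)$ is orthogonal to a row of $\A^{(l)}$. It is the minimum of $m$ independent uniform variables on $(0,\pi)$. Hence the variables $\xi_l=(1-\theta_l/\pi)^m$ are independent and uniform on $(0,1)$. The signals $\x_l=\x(0)$ and $\x_l'=\x(\theta_l/2)$ have the same measurements, and
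\[
v^{(3)}_l=2\sin\frac{\theta_l}4\ge\frac{\theta_l}\pi=1-\xi_l^{1/m}\ge\frac12\min\Big\{1,\frac{\ln(1/\xi_l)}m\Big\}.
\]
The $k$-th smallest of the $\xi_l$ has mean $k/(L+1)$, so it exceeds $\sqrt{k/L}$ with probability at most $\sqrt{k/L}$. Let $\eta_0=(\eta/12)^2$. The sum of these probabilities over $k\in\mathcal D$ with $k\le\eta_0L$ is at most $4\sqrt{\eta_0}=\eta/3$. Outside these events, rounding $k$ down to an element of $\mathcal D$ gives
\[
\|\vv^{(3)}\|_{(k)}\gtrsim\min\{k,k\ln(eL/k)/m\}\qquad\text{for all }k\le\eta_0L .
\]
For $k>\eta_0L$ we have $\ln(eL/k)\lesssim1\le s\lambda$, so $\vv^{(1)}$ satisfies this bound instead.

\emph{Pair 4: flipped bits.} Let $\theta$ be uniform on $[0,2\pi)$. Each row of $\A^{(l)}$ gives different signs to $\x(\theta)$ and $\x(\theta+\pi b_l/m)$ with probability at most $b_l/m$. So for some $\theta$ their measurements differ in at most $b_l$ positions. Take these two vectors as $\x_l$ and $\x_l'$. The exact measurements of $\X$ are then admissible for $\X'$, and $v_l^{(4)}=2\sin(\pi b_l/(2m))\ge2b_l/m$.

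\emph{Conclusion.} All four constructions succeed with probability at least $1-\eta$. Let $\bar\vv$ be the sum of the non-increasing rearrangements of the $\vv^{(i)}$. By \eqref{eq:wsum},
\[
\|\bar\vv\|_{(k)}=\sum_{i=1}^4\|\vv^{(i)}\|_{(k)}\gtrsim\|\w\|_{(k)}\qquad\text{for all }k .
\]
For any symmetric norm, Ky Fan's theorem gives $\sum_i\|\vv^{(i)}\|\ge\|\bar\vv\|\gtrsim\|\w\|$. Choose $i$ with $\|\vv^{(i)}\|\gtrsim\|\w\|$, and let $\Y$ be admissible for both members $\X,\X'$ of the $i$-th pair. Entrywise we have
\[
\vv^{(i)}\le\err(\X,\Delta(\Y))+\err(\X',\Delta(\Y)).
\]
So one of the two vectors on the right has norm at least $\|\vv^{(i)}\|/2$.
\end{proof}

\subsection{Proofs of Corollary \ref{cor:lp} and Proposition \ref{prop:onestep}}\label{sec:rest}

\begin{proof}[Proof of Corollary \ref{cor:lp}]
For $s\ge3$ the bound \eqref{eq:allnorms} fails with probability at most $e^{-6}<0.005$. Together with Theorem~\ref{thm:lower} for $\eta=0.005$, it gives $\mathcal E_p\asymp L^{-1/p}\|\w\|_p$. For $p=\infty$ this equals $w_1$, which has the stated order.

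For $p<\infty$ we treat the summands in \eqref{eq:w} separately. The first contributes $\clip(s\lambda/m)$. The second has $\ell_p$-norm $\mu$ if $\mu\le1$, and $\ell_p$-norm of order $\min\{L,\mu\}^{1/p}$ otherwise. The third contributes at most
\[
\min\Big\{1,\frac1m\Big(\int_0^1\ln^p(e/z)\,dz\Big)^{1/p}\Big\},
\]
which is dominated by the first contribution, up to a constant depending on $p$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:onestep}]
For a Gaussian matrix $\G\in\R^{m\times d}$ with rows $\va_i$, let
\[
\Xi(\G)=\sup_{\|\x\|_2=1}\Big\|\frac\kappa m\G^T\sign(\G\x)-\x\Big\|_2 .
\]
We claim that
\begin{equation}\label{eq:Xi}
\Prob\big[m\,\Xi(\G)^2>C(d+z)\big]\le e^{-z}\qquad\text{for all }z\ge0 .
\end{equation}
If $d+z>m$, this follows from $\Xi(\G)\le1+\kappa\|\G\|_{\mathrm{op}}/\sqrt m$.

Let $d+z\le m$ and fix a unit vector $\vv$. Homogeneous halfspaces in $\R^d$ have VC dimension at most $d$. Hence their covering numbers at radius $\varrho\in(0,1)$, in $L_2$ of any probability measure, are at most $(2/\varrho)^{Cd}$ \cite[Thm.~8.3.18]{Ver}. We condition on $\G$ and use this for the measure with mass $\ip{\va_i}{\vv}^2/\|\G\vv\|_2^2$ at $\va_i$. Let $\epsilon_i$ be independent random signs. The tail form of Dudley's inequality \cite[Thm.~8.1.6]{Ver} shows that, for $q\ge1$, the conditional $L_q$-norm of
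\[
\sup_\x\Big|\sum_i\epsilon_i\ip{\va_i}{\vv}\sign\ip{\va_i}{\x}\Big|
\]
is at most $C\sqrt{d+q}\,\|\G\vv\|_2$. The $L_q$-norm of $\|\G\vv\|_2$ is $\mathcal O(\sqrt{m+q})$. By symmetrization, $\sup_\x|\ip{\frac\kappa m\G^T\sign(\G\x)-\x}{\vv}|$ thus has $L_q$-norm $\mathcal O(\sqrt{(d+q)(m+q)}/m)$. Take $q=d\ln5+z$. Markov's inequality and a union bound over a $\frac12$-net of at most $5^d$ vectors $\vv$ give \eqref{eq:Xi}.

Now let $d=\min\{2s,n\}$, and define $\G^{l,T}$ as before for $|T|=d$. Apply Lemma~\ref{lem:sum} to $W_{l,T}=m\,\Xi(\G^{l,T})^2/C$, with $a=d$, $I=[L]$ and $t=\delta^2mL$. With the stated probability,
\[
\sum_{l=1}^L\Xi(\G^{l,T})^2\lesssim\frac{s(L+\Lambda)+\delta^2mL}m\le2\delta^2L\qquad\text{for all }|T|=d .
\]
Choose such a $T$ containing $\supp(\X)$ and the rows kept by $\mathbb H_s$. Let $\tilde\Z_T$ be $\tilde\Z$ with all other rows set to zero. As in \cite{MP}, $\tilde\X$ is a best approximation of $\tilde\Z_T$ by a matrix with at most $s$ non-zero rows. Hence $\|\X-\tilde\X\|_F\le2\|\tilde\Z_T-\X\|_F\lesssim\delta\sqrt L$.
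\end{proof}

\section{Conclusion}\label{sec:conclusion}

For Gaussian one-bit measurements of jointly sparse signals, the optimal uniform error in every symmetric norm is, up to constants, the norm of the single vector \eqref{eq:w}. One polynomial-time decoder attains all of these rates.

Three questions remain. First, the decoder may return up to $4s$ non-zero rows, and we do not know whether the same guarantee can be reached efficiently with $s$ rows. Second, under bit flips it uses the budgets $b_j$ to be optimal in all norms at once, and an adaptive version would be of interest. Third, the lower bound is proved for Gaussian matrices, and other designs may have a smaller error profile.

\end{document}
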